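# Ghost modules in bidimensional linked matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** BIDIFAC+ decomposes a grid of linked matrices into low-rank modules, each supported on a set of row blocks and a set of column blocks. A shared signal is rarely equally strong in all of its blocks. We ask how uneven it can be before the method reports a *ghost module* that is absent from the truth. We answer this for Gaussian noise, proportionally growing dimensions and asymptotically orthogonal modules of fixed rank. A closed-form index gives a sharp phase transition. When the index is below one, BIDIFAC+ agrees with an oracle that is told all other modules. When it is above one, the agreement fails. For a rank-one signal, a simple balance inequality determines whether ghosts are avoided at every signal strength, and a second threshold separates bounded ghosts from ghosts proportional to the signal. The tolerance is narrow. With two platforms of equal size, a strong joint signal that places 55% of its energy on one platform produces a ghost at every aspect ratio.

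## 1. Introduction

Pan-omics pan-cancer studies measure several molecular platforms on several types of tumor, so that the data form a grid of matrices. The BIDIFAC+ method of Lock, Park and Hoadley (2022) writes such a grid as a sum of low-rank modules on rectangles of blocks. The estimated rectangles are then interpreted scientifically. For example, a module confined to one cancer type is read as variation specific to that cancer.

This reading presumes that a shared signal does not generate additional modules by itself. The penalty for each rectangle is set at the largest singular value expected from noise on that rectangle. However, the penalty acts on a residual, which also contains what shrinkage has left of the other modules. If a shared signal is somewhat stronger in a few blocks, its residual may exceed the penalty there.

In this article we determine when that happens. Theorem 1 gives a sharp condition for BIDIFAC+ to match an oracle estimator, for any fixed grid, ranks and signal strengths. Theorem 2 gives a simple inequality that covers all strengths at once. Theorem 3 determines the order of the ghosts produced by a strong rank-one signal. In particular, there are signals that the penalty decomposes correctly without noise, but that produce ghosts in noise however strong they become.

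## 2. Formal framework and notation

Let $X$ be an $M\times N$ matrix with $I$ row blocks of sizes $M_i=n\mu_i$ and $J$ column blocks of sizes $N_j=n\nu_j$. The positive integers $\mu_i,\nu_j$ are fixed and $n\to\infty$.

A module is indexed by a nonempty rectangle $k=A_k\times B_k$ of blocks. Let $P_k$ and $Q_k$ project onto its rows and columns, and write $Z_k=P_kZQ_k$. Set
$$p_k^2=\sum_{i\in A_k}\mu_i,\qquad q_k^2=\sum_{j\in B_k}\nu_j,\qquad \lambda_k=p_k+q_k .$$
The candidate modules form a family of $K$ distinct rectangles that is closed under nonempty intersections. This covers the family of all rectangles, which is the BIDIFAC+ default, and the BIDIFAC family of Park and Lock (2020). The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

We divide data with unit error variance by $\sqrt n$. The model is then
$$X=\sum_k S^{(k)}+E,\qquad S^{(k)}=U^{(k)}\Theta^{(k)}V^{(k)T},\tag{1}$$
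where $E$ has independent $\text{Normal}(0,1/n)$ entries. Each $S^{(k)}$ is deterministic, is supported on $k$, and is displayed in its singular value decomposition. We assume the following throughout.

1. Each rank $R_k\ge0$ is fixed, and the singular values converge to positive limits $\theta^{(k)}_r$.
2. In each block, $U_i^{(k)T}U_i^{(l)}$ and $V_j^{(k)T}V_j^{(l)}$ converge, and the limits are zero for $k\ne l$.

Orthogonality in this limiting sense holds almost surely for independent centered Gaussian factors, even when their variances differ between blocks.

The estimate $\{\hat S^{(k)}\}$ is any minimizer of
$$\frac12\Big\|X-\sum_kD^{(k)}\Big\|_F^2+\sum_k\lambda_k\|D^{(k)}\|_*\tag{2}$$
over matrices $D^{(k)}$ supported on $k$. This is the BIDIFAC+ objective with its default penalties. Our statements hold simultaneously for all minimizers, so uniqueness is not needed.

Let $\operatorname{soft}_\lambda$ replace each singular value $\sigma$ by $\max(\sigma-\lambda,0)$. An oracle that knew every other module would estimate module $k$ by
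$$O^{(k)}=\operatorname{soft}_{\lambda_k}\big(S^{(k)}+E_k\big).\tag{3}$$
If $S^{(k)}=0$, then $\|O^{(k)}\|_F\to0$ in probability (Appendix A). We call $\hat S^{(k)}$ a ghost if $S^{(k)}=0$ but $\|\hat S^{(k)}\|_F$ does not tend to zero.

## 3. Existing results for linked matrix decompositions

Overlapping nuclear norms were proposed for multi-view data by Behmardi et al. (2014), and for grids by Park and Lock (2020). The theory in Lock et al. (2022) and Lock (2024) concerns admissible penalties and uniqueness of the fitted decomposition. Agreement with the true decomposition is assessed there by simulation. Over-shrinkage is discussed by Yi et al. (2023) and Lock (2024). We know of no earlier limit theorem for the individual modules that minimize (2).

For a single matrix, the limiting singular values and vectors are known (Benaych-Georges and Nadakuditi, 2012; Shabalin and Nobel, 2013), as is the risk of soft thresholding (Gavish and Donoho, 2014). Baharav et al. (2025) obtain exact asymptotics for spectral estimators of a subspace shared by several matrices. These results describe estimators such as (3), and do not address competition between overlapping penalties. Fan et al. (2021) find spurious eigenvalues of a different origin in mixed models.

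Our proofs use a dual certificate together with a transversality condition, as in Chandrasekaran et al. (2011). Here the certificate has no slack, because the noise reaches the penalty level on every rectangle. We overcome this by showing that the singular subspaces at the spectral edges of different rectangles are nearly orthogonal in operator norm. Overlaps between the eigenvectors of a random matrix and those of its submatrices are studied by Attal and Allez (2025) and Bao et al. (2025).

## 4. Oracle property

Fix rectangles $l\subsetneq k$, and abbreviate
$$(p,q,\lambda)=(p_k,q_k,\lambda_k),\qquad (s,t)=(p_l,q_l),\qquad w=st .$$
The shares of the loadings and scores of module $k$ that fall in $l$ are the matrices
$$\alpha=\lim U^{(k)T}P_lU^{(k)},\qquad \beta=\lim V^{(k)T}Q_lV^{(k)} .$$
A singular value $\theta$ of module $k$ is *supercritical* if $\theta^2>pq$. In that case define
$$\sigma=\frac{\sqrt{(\theta^2+p^2)(\theta^2+q^2)}}{\theta},\quad d=\sigma-\lambda,\quad a=\frac{\theta^2+p^2}{\sigma},\quad b=\frac{\theta^2+q^2}{\sigma},$$
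$$\Delta=(\theta^2-w)^2+wd(2a+2b-d),\qquad \gamma=\frac{d(\theta^4-p^2q^2)}{\theta^2\sigma\Delta},$$
and
$$\kappa_0=\theta\{1-\gamma(\theta^2+w)\},\qquad \kappa_1=\gamma(2\theta^2-ad),\qquad \kappa_2=\gamma(2\theta^2-bd).\tag{4}$$
If $\theta^2\le pq$, put $\kappa_0=\theta$ and $\kappa_1=\kappa_2=0$. In both cases $\kappa_1,\kappa_2\ge0$ (Appendix B.1).

Let $K_0,K_1,K_2$ be the diagonal matrices of these quantities over the singular values of module $k$. The *leakage index* from $k$ to $l$ is
$$\rho_{kl}=\Big\|\big(s+t\alpha^{1/2}K_1\alpha^{1/2}\big)^{-1/2}\,\alpha^{1/2}K_0\beta^{1/2}\,\big(t+s\beta^{1/2}K_2\beta^{1/2}\big)^{-1/2}\Big\|,\tag{5}$$
where scalars stand for multiples of the identity. We set $\rho_{kl}=0$ if $R_k=0$. For rank one,
$$\rho_{kl}^2=\frac{\alpha\beta\kappa_0^2}{(s+t\alpha\kappa_1)(t+s\beta\kappa_2)} .$$

**Theorem 1.** *Under model (1), the following hold.*

1. *If $\rho_{kl}<1$ for all candidate modules $l\subsetneq k$, then $\sum_k\|\hat S^{(k)}-O^{(k)}\|_F\to0$ in probability. In particular, there are no ghosts.*
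2. *If $\rho_{kl}>1$ for some such pair, then there is a $\delta>0$ for which $\|\sum_m(\hat S^{(m)}-O^{(m)})\|_F\ge\delta$ with probability tending to one. If $k$ is the only nonzero module, then also $\|\sum_{m\ne k}\hat S^{(m)}\|_F\ge\delta$ with probability tending to one.*

In the first case there is asymptotically no cost for not knowing the rectangles or the other modules. The error $\|\hat S^{(k)}-S^{(k)}\|_F^2$ converges to the single-matrix risk
$$\sum_r\theta_r^2+\sum_{r:\,\theta_r^2>pq}\Big\{d_r^2-\frac{2d_r(\theta_r^4-p^2q^2)}{\theta_r^2\sigma_r}\Big\}.$$

## 5. Balance condition

The index depends on the signal strengths, but one inequality controls it for all of them. Put $\bar\alpha=\|\alpha\|$ and $\bar\beta=\|\beta\|$. We say that module $k$ is *balanced on $l$* if
$$(s+t\bar\alpha)(t+s\bar\beta)>\bar\alpha\bar\beta\,(p+q)^2.\tag{6}$$
We call $l$ a *strip* of $k$ if $A_l=A_k$ or $B_l=B_k$.

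**Theorem 2.** *Fix a module $k$.*

1. *If (6) holds for every rectangle $l\subsetneq k$, then $\rho_{kl}<1$ for all these $l$, whatever the singular values.*
2. *Suppose that (6) is strictly reversed for some $l$, and that $R_k=1$ or $l$ is a strip. Then $\rho_{kl}>1$ once all singular values of module $k$ are large enough.*

Apart from cases of equality, balance is therefore necessary and sufficient for the oracle property at all strengths when the modules have rank one. The same is true for every rank when the data are linked in one dimension.

A signal spread in proportion to the block sizes has $\bar\alpha=s^2/p^2$ and $\bar\beta=t^2/q^2$. It is always balanced, because
$$(p^2/s+t)(q^2/t+s)-(p+q)^2=(pq-st)^2/(st)>0.\tag{7}$$
This justifies the default penalties for identically distributed Gaussian factors, scaled as in Section 2. However, the margin is small. For a strip with $B_l=B_k$, condition (6) reads
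$$\bar\alpha<\alpha^*:=\frac{s(s+q)}{\lambda^2-q(s+q)}.\tag{8}$$

**Proposition 1.** *Suppose a row block contains a fraction $f<1$ of the rows of a rank-one module, and its limiting share of the squared loadings is less than $f-f^2/4$. Then (6) is strictly reversed on the strip that omits this block. The same holds for column blocks and scores.*

## 6. Size of the ghost modules

Now let all rectangles be candidates, and let the only signal be $\theta uv^T$ on a rectangle $k$ with more than one block. Let $g\in\mathbb R^I$ and $h\in\mathbb R^J$ list the limiting block norms of $u$ and $v$. Define
$$\tau=\min\Big\{\max_{l\subsetneq k}\|Y_l\|/\lambda_l\;:\;Y\in\mathbb R^{I\times J},\ Y=Y_k,\ \|Y\|\le\lambda,\ g^TYh=\lambda\Big\},\tag{9}$$
where $Y_l$ retains the entries in $l$. For $J=1$ the constraints force $Y=\lambda g$, so $\tau=\max_l\lambda\sqrt\alpha/(s+q)$.

The inequality $\tau\le1$ is the subgradient condition for the noise-free signal to minimize the penalty by remaining in one module. It is the analogue of the conditions for the latent group lasso in Obozinski et al. (2011).

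**Theorem 3.** *Let $\Gamma=\sum_{l\ne k}\|\hat S^{(l)}\|_F$. There are positive constants $c,C,\theta_0$, independent of $\theta$, such that for each fixed $\theta\ge\theta_0$ the following hold with probability tending to one.*

1. *If (6) is strictly reversed for some $l$, then $\Gamma\ge c$.*
2. *If $\tau<1$, then $\Gamma\le C$.*
3. *If $\tau>1$, then $\Gamma\ge c\theta$.*

There are thus three phases. A balanced signal has no ghosts. An unbalanced signal with $\tau<1$ has ghosts on the scale of the largest noise singular value. When $\tau>1$, the ghosts are at least a fixed fraction of the signal.

## 7. Numerical values of the thresholds

Consider one cohort, two platforms of equal size, and a rank-one joint signal. Table 1 evaluates the thresholds for the share $\alpha$ carried by the stronger platform.

*Table 1. Thresholds for the share of the stronger platform.*

| $M_1/N$ | Ghosts at $\theta^2=pq$ | Ghosts for large $\theta$ | Ghosts proportional to $\theta$ |
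|---|---|---|---|
| 0.1 | 0.707 | 0.535 | 0.827 |
| 1 | 0.707 | 0.522 | 0.686 |
| 10 | 0.707 | 0.511 | 0.579 |

The first two thresholds show that strengthening a signal can create a ghost. As a function of $q$, the threshold (8) increases from $1/2$ to $1/(2\sqrt2-1)<0.547$. This gives the statement in the abstract.

The application in Lock et al. (2022) has $N=6973$ and platforms with 1000, 743, 1000 and 198 rows. Apply (8), at these proportions, to the four strips of a global module that omit one platform. A strong signal can avoid ghosts only if its four shares are at least about 0.324, 0.244, 0.324 and 0.067. These bounds sum to 0.959, so they leave less than $10^{-4}$ of the simplex of possible shares. This calculation concerns model (1), and does not show that any particular module in that analysis is a ghost.

## 8. Discussion

The default BIDIFAC+ penalties achieve oracle accuracy for signals that are spread almost proportionally across their blocks. Outside that narrow range, a small module nested in a larger one may reflect only unequal strength of one shared signal. Nested modules should be interpreted with this possibility in mind.

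We have not treated equality in the thresholds, non-Gaussian noise, growing ranks, or modules whose factors remain correlated in the limit. The absence of ghosts means that null modules vanish in norm, and they need not be exactly zero. Because the margin in (6) is small, sampling fluctuations in the shares may also matter in moderate dimensions.

## Appendix A. A limiting model for the noise

We use two published facts.

**(F1)** For $z>0$, $\Pr(\|E_l\|>\lambda_l+z/\sqrt n)\le e^{-z^2/2}$ (Davidson and Szarek, 2001). Almost surely only $o(n)$ singular values of $E_l$ exceed $\lambda_l$ (Marchenko and Pastur, 1967). Hence $\|\operatorname{soft}_{\lambda_l}(E_l)\|_F^2=o(n)O_P(1/n)\to0$ in probability.

**(F2)** Let $F_n$ be a fixed real noncommutative polynomial in $\left(\begin{smallmatrix}0&E\\E^T&0\end{smallmatrix}\right)$ and the block projections. Then almost surely
$$\lim_n\|F_n\|=\lim_{m\to\infty}\Big\{\lim_n\frac{\mathbb E\operatorname{tr}(F_n^TF_n)^m}{M+N}\Big\}^{1/(2m)} .$$
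This is strong asymptotic freeness of a GOE matrix and deterministic matrices (Fan et al., 2021, Section 4.2), applied to the off-diagonal blocks of a GOE matrix.

Every subsequence has a further subsequence on which the convergence in (F1) is almost sure. It therefore suffices to argue along such a subsequence, for a fixed outcome outside a null set.

### A.1 The forest

The following is a concrete form of the Fock space for operator-valued semicircular elements (Shlyakhtenko, 1999).

There is one vertex type for each row block and each column block. For each $k$ and $r\le R_k$, take one root of every type. If there is no signal, use one dummy zero component. Every row-type vertex has one child of each column type, and every column-type vertex has one child of each row type.

Let $\mathcal H$ and $\mathcal H'$ be the real $\ell^2$ spaces on the row-type and column-type vertices. Let $\mathcal F_k\subset\mathcal H\oplus\mathcal H'$ be the subspace carried by the trees of module $k$. The projections $P_l,Q_l$ act according to type.

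Define $L:\mathcal H'\to\mathcal H$ by sending a vertex to the sum of its children, with weight $\sqrt{\mu_i}$ on the child of type $i$. Define $L':\mathcal H\to\mathcal H'$ likewise with weights $\sqrt{\nu_j}$, and put $\mathsf E=L+L'^T$. Roots are orthogonal to the ranges of $L$ and $L'$. For sets of types $A$ and $B$,
$$L^TP_AL=\sum_{i\in A}\mu_i,\qquad L'^TQ_BL'=\sum_{j\in B}\nu_j.\tag{10}$$

For a matrix or operator $Z$, and for $x=P_lx$ and $y=Q_ly$, define
$$\mathcal Q_l^Z(x,y)=\lambda_l(|x|^2+|y|^2)-2\langle x,Zy\rangle .$$
This form is nonnegative exactly when $\|Z_l\|\le\lambda_l$. By (10), with $(s,t)=(p_l,q_l)$,
$$\mathcal Q_l^{\mathsf E}(x,y)=s|\tilde x|^2+t|\tilde y|^2,\qquad \tilde x=x-P_lLy/s,\quad \tilde y=y-Q_lL'x/t.\tag{11}$$
The map $(x,y)\mapsto(\tilde x,\tilde y)$ is the identity minus an isometry that increases depth. That isometry has no nonzero fixed vector, and hence neither does its adjoint. So the map is injective and has dense range. This also holds within each $\mathcal F_k$.

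**Lemma 1.** *There are block-preserving maps $\iota_n:\mathcal H\to\mathbb R^M$ and $\iota_n:\mathcal H'\to\mathbb R^N$ with the following properties.*

1. *The operators $\iota_n^T\iota_n$ are coordinate projections that increase to the identity.*
2. *Almost surely, $E\iota_ny-\iota_n\mathsf Ey\to0$ and $E^T\iota_nx-\iota_n\mathsf E^Tx\to0$ for all $x,y$.*
3. *The $r$th singular vectors of $S^{(k)}$ are $\iota_nu^{(k)}_r+o(1)$ and $\iota_nv^{(k)}_r+o(1)$, for fixed orthonormal vectors supported on the roots of $\mathcal F_k$.*

*Proof.* In each block, take a polar decomposition of the matrix formed by the singular vectors of all modules. Assign the columns of its orthonormal factor to the roots of that type. The positive factor converges to a limit that is block diagonal across modules. This gives part 3.

Now process the vertices in order of depth, using Gaussian conditioning as in Bolthausen (2014). Suppose the next vertex has row type $i$ and has been assigned the unit vector $e$. Reveal $E^Te$. Its components along the column vectors already processed are known. By induction they are $o(1)$, except for the component along the parent, if there is one, which is $\sqrt{\mu_i}+o(1)$.

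Since $e$ is orthogonal to the row vectors already processed, the remainder is conditionally an isotropic Gaussian vector of variance $1/n$ on the complementary subspace. Its projection onto the finitely many column vectors already assigned is $o(1)$. After removing that projection, its part in block $j$ has norm $\sqrt{\nu_j}+o(1)$. Normalize this part and assign it to the child of type $j$. Column-type vertices are treated symmetrically.

Stop before $n$ vectors have been assigned, and let $\iota_n$ vanish on the other vertices. Gaussian tail bounds and the Borel–Cantelli lemma give part 2 for each fixed vertex. It extends to all $x,y$ because $\|E\|$ is bounded. ∎

Lemma 1 lets us split bounded sequences $x_n,y_n$ supported on $l$. Along a subsequence, $\iota_n^Tx_n$ and $\iota_n^Ty_n$ have weak limits $x$ and $y$. Put $x_n^\circ=x_n-\iota_nx$ and $y_n^\circ=y_n-\iota_ny$. Suppose that $Z=E+\iota_n\mathsf D\iota_n^T+o(1)$ in operator norm, where $\mathsf D$ has finite rank. Since $\iota_n^Tx_n^\circ$ and $\iota_n^Ty_n^\circ$ tend weakly to zero, the cross terms vanish and
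$$\mathcal Q_l^Z(x_n,y_n)=\mathcal Q_l^{\mathsf E+\mathsf D}(x,y)+\mathcal Q_l^E(x_n^\circ,y_n^\circ)+o(1).\tag{12}$$

### A.2 Orthogonality at the spectral edge

For $0<\varepsilon<1$, let $\Pi_l^\varepsilon(Z)$ project onto the left singular vectors of $Z_l$ with singular values at least $\lambda_l-\varepsilon$.

**Lemma 2.** *There is a constant $C$, depending only on the block proportions, such that for $k\ne l$,*
$$\limsup_n\|\Pi_k^\varepsilon(E)\,\Pi_l^\varepsilon(E)\|\le C\varepsilon^{1/3}\quad\text{almost surely.}$$

*Proof.* On the rows and columns of $k$, let
$$T_k=\Big\{\tfrac12+\tfrac1{2\lambda_k}\left(\begin{smallmatrix}0&E_k\\E_k^T&0\end{smallmatrix}\right)\Big\}^m,$$
and extend it by zero. Let $\mathsf T_k$ be the same polynomial on the forest, and let $P$ project onto all rows.

For a unit vector $z$, the pair $(x,y)=\mathsf T_kz$ has norm at most one. By the spectral theorem,
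$$\mathcal Q^{\mathsf E}_k(x,y)\le\max_{0\le\zeta\le1}2\lambda_k(1-\zeta)\zeta^{2m}\le\lambda_k/m .$$
Take $(x',y')=\mathsf T_lz'$ similarly. Then (10) and (11) give
$$\langle x,x'\rangle=\frac{\sum_{A_k\cap A_l}\mu_i}{p_kp_l}\langle y,y'\rangle+O(m^{-1/2}),\qquad \langle y,y'\rangle=\frac{\sum_{B_k\cap B_l}\nu_j}{q_kq_l}\langle x,x'\rangle+O(m^{-1/2}).$$
The product of the two coefficients is less than one because $k\ne l$. Thus $\|\mathsf T_kP\mathsf T_l\|=O(m^{-1/2})$.

By invariance under rotations within blocks, the expected normalized trace in (F2) is a convex combination of expected quadratic forms at roots. By Lemma 1 and the bounded moments of $\|E\|$, these converge to their values on the forest. Hence (F2) gives $\lim_n\|T_kPT_l\|\le\|\mathsf T_kP\mathsf T_l\|$.

Finally, let $x$ be a unit vector in the range of $\Pi_k^\varepsilon(E)$, and let $y$ be the corresponding combination of right singular vectors. Then $|T_k(x,y)-(x,y)|\le m\varepsilon+o(1)$. The same holds for $l$, so the limit superior in the lemma is $O(m^{-1/2}+m\varepsilon)$. Take $m=\lceil\varepsilon^{-2/3}\rceil$. ∎

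## Appendix B. Proofs

### B.1 The oracle residual on the forest

Fix $k$, work in $\mathcal F_k$, and put $\mathsf S=\sum_r\theta_ru_rv_r^T$. For a supercritical $\theta$ we have $a>p$ and $b>q$. Put $c=(1-p^2/a^2)^{1/2}$ and $c'=(1-q^2/b^2)^{1/2}$. Direct substitution gives
$$ab=\theta^2,\quad \sigma=a+\frac{q^2}b=b+\frac{p^2}a,\quad ac=\theta c',\quad bc'=\theta c,\quad \theta cc'=\frac{\theta^4-p^2q^2}{\theta^2\sigma}.\tag{13}$$
Also $\sigma^2-\lambda^2=(\theta^2-pq)^2/\theta^2$. It follows that $0<d<\min(a,b)$, so $\Delta,\kappa_1,\kappa_2$ are positive.

For each supercritical $r$, the equations
$$\hat u_r=c_ru_r+P_kL\hat v_r/a_r,\qquad \hat v_r=c_r'v_r+Q_kL'\hat u_r/b_r\tag{14}$$
have a unique solution by contraction. Taking inner products and using (10) shows that the $\hat u_r$ are orthonormal, as are the $\hat v_r$. By (13),
$$(\mathsf E_k+\mathsf S)\hat v_r=a_r(\hat u_r-c_ru_r)+q^2\hat u_r/b_r+\theta_rc_r'u_r=\sigma_r\hat u_r ,$$
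and likewise $(\mathsf E_k+\mathsf S)^T\hat u_r=\sigma_r\hat v_r$. Define $\mathsf O=\sum_rd_r\hat u_r\hat v_r^T$, summing over supercritical $r$, and $\mathsf Z=\mathsf E+\mathsf S-\mathsf O$.

**Lemma 3.** *The following hold on $\mathcal F_k$.*

1. *The form $\mathcal Q_k^{\mathsf Z}$ is nonnegative.*
2. *Let $l\subsetneq k$. If $\rho_{kl}<1$, then $\mathcal Q_l^{\mathsf Z}$ is positive at every nonzero pair. If $\rho_{kl}>1$, it takes a negative value.*
3. *If $\rho_{kl}<1$ for all candidates $l\subsetneq k$, then $\mathcal Q_l^{\mathsf Z}$ is positive at every nonzero pair for all candidates $l\ne k$.*

*Proof.* Write $\xi_r=\langle u_r,x\rangle$ and $\eta_r=\langle v_r,y\rangle$. Because $u_r,v_r$ are supported on roots, these also equal $\langle u_r,\tilde x\rangle$ and $\langle v_r,\tilde y\rangle$.

*Part 1.* By (11),
$$\mathcal Q_k^{\mathsf E+\mathsf S}\ge\sum_r(p\xi_r^2+q\eta_r^2-2\theta_r\xi_r\eta_r).$$
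The right side is nonnegative when $\xi_r=0$ for all supercritical $r$. So the dimension of the negative spectral subspace is at most the number of such $r$. That subspace is therefore spanned by the eigenvectors $(\hat u_r,\hat v_r)$, whose eigenvalues are $-d_r$. Subtracting $\mathsf O$ moves these eigenvalues to $0$, moves those of $(\hat u_r,-\hat v_r)$ to $2\lambda$, and changes nothing else.

*Reduction to finite dimensions.* Let $l$ be any rectangle that meets $k$. Put
$$(s,t)=(p_l,q_l),\quad (s_0,t_0)=(p_{l\cap k},q_{l\cap k}),\quad s'=s_0^2/s,\quad t'=t_0^2/t,$$
and let $\alpha,\beta$ be the shares in $l\cap k$. For supercritical $r$, put
$$\hat\xi_r=\langle\hat u_r,x\rangle,\quad \hat\eta_r=\langle\hat v_r,y\rangle,\quad \phi_r=a_r(\hat\xi_r-c_r\xi_r),\quad \psi_r=b_r(\hat\eta_r-c_r'\eta_r).$$
The vectors $P_lP_kL\hat v_r$ have norm $s_0$, and are orthogonal to each other and to the roots. By (10) and (14), their inner products with $\tilde x$ are $\phi_r-s'\hat\eta_r$. Project $\tilde x$ onto these vectors and the $P_lu_r$, and treat $\tilde y$ symmetrically. Then (11) gives
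$$\mathcal Q_l^{\mathsf Z}=\Phi_l+s|\tilde x_\perp|^2+t|\tilde y_\perp|^2,$$
where $\perp$ marks the remaining components and
$$\Phi_l=s\,\xi^T\alpha^\dagger\xi+t\,\eta^T\beta^\dagger\eta+\frac{|\phi-s'\hat\eta|^2}{s'}+\frac{|\psi-t'\hat\xi|^2}{t'}-2\sum_r\theta_r\xi_r\eta_r+2\sum_rd_r\hat\xi_r\hat\eta_r.\tag{15}$$
Here $\dagger$ is the pseudoinverse, and $\xi,\eta$ range over the column spaces of $\alpha,\beta$.

If $\Phi_l$ is positive definite, then $\mathcal Q_l^{\mathsf Z}\ge0$. Equality forces $\tilde x=\tilde y=0$, and hence $x=y=0$.

Conversely, suppose $\Phi_l$ takes a negative value. The linear map from $(\xi,\eta,\hat\xi,\hat\eta)$ to $(\xi,\eta,\phi-s'\hat\eta,\psi-t'\hat\xi)$ is invertible, since $a_rb_r>pq\ge s't'$. We can prescribe the latter inner products with zero remaining components. The dense range in (11) then shows that $\mathcal Q_l^{\mathsf Z}$ takes a negative value. In particular, part 1 implies $\Phi_k\ge0$.

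*Part 2.* Now $s'=s$ and $t'=t$. For one supercritical $r$, drop the subscript and put
$$\zeta=\binom{\hat\xi}{\hat\eta},\quad z=\binom{ac\xi}{bc'\eta},\quad T=\begin{pmatrix}a&-s\\-t&b\end{pmatrix},\quad D=\begin{pmatrix}s&0\\0&t\end{pmatrix},\quad \Omega=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The terms of (15) that involve $\zeta$ are $(T\zeta-z)^TD^{-1}(T\zeta-z)+d\,\zeta^T\Omega\zeta$. The matrix of the quadratic part has positive diagonal and determinant $\Delta/w>0$. By the Woodbury identity, the minimum over $\zeta$ is
$$z^T\big(D+T\Omega T^T/d\big)^{-1}z=\frac d\Delta\,z^T\begin{pmatrix}t(2b-d)&\theta^2+w\\\theta^2+w&s(2a-d)\end{pmatrix}z .$$
By (13), this equals $t\kappa_1\xi^2+s\kappa_2\eta^2+2(\theta-\kappa_0)\xi\eta$. Summing over $r$ gives
$$\min_{\hat\xi,\hat\eta}\Phi_l=\xi^T(s\alpha^\dagger+tK_1)\xi+\eta^T(t\beta^\dagger+sK_2)\eta-2\xi^TK_0\eta .$$
Substitute $\xi=\alpha^{1/2}\xi'$ and $\eta=\beta^{1/2}\eta'$. By (5), this form is positive definite if $\rho_{kl}<1$ and takes a negative value if $\rho_{kl}>1$.

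*Part 3.* If $l$ misses $k$, use (11). Otherwise expand (15) as $\Phi_l=\Phi'+\Phi''-2\mathcal B$, where
$$\Phi'=s\mathcal N+t'|\hat\xi|^2,\qquad \mathcal N=\xi^T\alpha^\dagger\xi+|\phi|^2/s_0^2,$$
$$\Phi''=t\mathcal N'+s'|\hat\eta|^2,\qquad \mathcal N'=\eta^T\beta^\dagger\eta+|\psi|^2/t_0^2,$$
$$\mathcal B=\phi^T\hat\eta+\psi^T\hat\xi+\sum_r\theta_r\xi_r\eta_r-\sum_rd_r\hat\xi_r\hat\eta_r .$$
The form $\mathcal B$ is bilinear in $(\xi,\hat\xi)$ and $(\eta,\hat\eta)$, and does not depend on $l$. By scaling, $\Phi_l$ is positive definite exactly when $\mathcal B^2<\Phi'\Phi''$ whenever both pairs are nonzero. It is nonnegative exactly when the weak inequality holds.

Let $\mathcal N_0=|\xi|^2+|\phi|^2/p^2$ and $\mathcal N_0'=|\eta|^2+|\psi|^2/q^2$. Since $c_r^2+p^2/a_r^2=1$, the Cauchy–Schwarz inequality gives $\mathcal N\ge\mathcal N_0\ge|\hat\xi|^2$. Likewise $\mathcal N'\ge\mathcal N_0'\ge|\hat\eta|^2$. Therefore
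$$\Phi'\Phi''=st\,\mathcal N\mathcal N'+\frac{s_0^2t_0^2}{st}|\hat\xi|^2|\hat\eta|^2+s_0^2\mathcal N|\hat\eta|^2+t_0^2\mathcal N'|\hat\xi|^2$$
is strictly increasing in $st\ge s_0t_0$. We have $\Phi_{l\cap k}\ge0$ by parts 1 and 2. So $\Phi_l$ is positive definite whenever $l\not\subset k$, and part 2 covers $l\subsetneq k$. ∎

### B.2 Proof of Theorem 1

We first give a deterministic bound that separates the modules. For a matrix $Z$ and for $D$ supported on $l$, put
$$C_l=Z_l-\operatorname{soft}_{\lambda_l}(Z_l),\qquad e_l(D)=\lambda_l\|D\|_*-\langle C_l,D\rangle\ge0 .$$

**Lemma 4.** *Suppose $\|\Pi_k^\varepsilon(Z)\Pi_l^\varepsilon(Z)\|\le1/(2K)$ for all $k\ne l$. Let $D^{(l)},F^{(l)}$ be supported on $l$, and put $W^{(l)}=D^{(l)}-F^{(l)}$. Then, for a constant $C$ depending only on $K$ and $\varepsilon$,*
$$\sum_l\|W^{(l)}\|_F^2\le C\Big[\Big\|\sum_lW^{(l)}\Big\|_F^2+\sum_l\big\{\|D^{(l)}\|e_l(D^{(l)})+\|F^{(l)}\|e_l(F^{(l)})\big\}\Big].$$

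*Proof.* Write $\Pi_l=\Pi_l^\varepsilon(Z)$. For unit vectors $x,y$,
$$\lambda_l-x^TC_ly\ge\frac{\lambda_l^2-|C_l^Tx|^2}{2\lambda_l}\ge\frac\varepsilon2|x-\Pi_lx|^2 .$$
Summing over a singular value decomposition gives $\|D-\Pi_lD\|_F^2\le(2/\varepsilon)\|D\|e_l(D)$. The hypothesis gives $\sum_l\|\Pi_lW^{(l)}\|_F^2\le2\|\sum_l\Pi_lW^{(l)}\|_F^2$. The triangle inequality combines these two bounds. ∎

Put $\tilde O^{(k)}=\iota_n\mathsf O^{(k)}\iota_n^T$ and $Z=X-\sum_k\tilde O^{(k)}$. Then (12) applies with $\mathsf Z=\mathsf E+\sum_k(\mathsf S^{(k)}-\mathsf O^{(k)})$, which is a direct sum over the spaces $\mathcal F_k$.

*Part 1.* By Lemma 3, each $\mathcal Q_l^{\mathsf Z}$ is nonnegative, and its zeros lie in $\mathcal F_l$. Equation (12) and (F1) give $\limsup\|Z_l\|\le\lambda_l$. The rank of $Z-E$ is at most a constant $R$, so interlacing gives
$$\|\operatorname{soft}_{\lambda_l}(Z_l)\|_F^2\le R(\|Z_l\|-\lambda_l)_+^2+\|\operatorname{soft}_{\lambda_l}(E_l)\|_F^2\to0.\tag{16}$$

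We claim that the hypothesis of Lemma 4 holds for some $\varepsilon$ and all large $n$. Suppose it does not. Then along a subsequence there are unit vectors $x_n,y_n$ for a module $k$, and $x_n',y_n'$ for a module $l\ne k$, such that
$$\mathcal Q_k^Z(x_n,y_n)\to0,\qquad \mathcal Q_l^Z(x_n',y_n')\to0,\qquad |\langle x_n,x_n'\rangle|>1/(2K).$$
Split both pairs as in (12). The two forms on its right side are nonnegative up to $o(1)$, so both tend to zero. Thus the weak limits lie in $\mathcal F_k$ and $\mathcal F_l$, and are orthogonal. For each fixed $\varepsilon$, the remainder satisfies
$$o(1)=\mathcal Q_k^E(x_n^\circ,y_n^\circ)\ge\lambda_k|x_n^\circ|^2-|E_k^Tx_n^\circ|^2/\lambda_k\ge\varepsilon|x_n^\circ-\Pi_k^\varepsilon(E)x_n^\circ|^2-o(1),$$
and the same holds for $l$. Lemma 2 now gives $\limsup|\langle x_n,x_n'\rangle|\le C\varepsilon^{1/3}$ for every $\varepsilon$. This contradiction proves the claim.

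Next, $e_k(\tilde O^{(k)})\to0$ by Lemma 1 and (16), because $\langle\hat u_r,\mathsf Z\hat v_r\rangle=\lambda_k$. Put $W^{(k)}=\hat S^{(k)}-\tilde O^{(k)}$ and $\delta_n^2=\sum_k\|W^{(k)}\|_F^2$. Comparing the values of (2) at $\hat S$ and $\tilde O$ gives
$$\frac12\Big\|\sum_kW^{(k)}\Big\|_F^2+\sum_k\big\{\lambda_k\|\hat S^{(k)}\|_*-\langle Z,\hat S^{(k)}\rangle\big\}\le\sum_k\big\{\lambda_k\|\tilde O^{(k)}\|_*-\langle Z,\tilde O^{(k)}\rangle\big\}.$$
By (16), it follows that
$$\frac12\Big\|\sum_kW^{(k)}\Big\|_F^2+\sum_ke_k(\hat S^{(k)})\le o(1)(1+\delta_n).$$
Lemma 4 yields $\delta_n^2\le o(1)(1+\delta_n)^2$, so $\delta_n\to0$.

Apply the same argument, with the same forest, to the data $S^{(k)}+E$ and the single candidate $k$. There is then no condition on the indices, and the minimizer is $O^{(k)}$. Hence
$$\|O^{(k)}-\tilde O^{(k)}\|_F\to0\tag{17}$$
regardless of the indices. This proves part 1. The risk displayed in Section 4 is $\|\mathsf S-\mathsf O\|_F^2$, evaluated using (13) and (14).

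*Part 2.* Let $\hat Z=X-\sum_m\hat S^{(m)}$. Optimality in module $m$ gives
$$\hat S^{(m)}=\operatorname{soft}_{\lambda_m}(\hat Z_m+\hat S^{(m)}),\qquad\text{so}\qquad\|\hat Z_m\|\le\lambda_m.\tag{18}$$
Lemma 3 gives $\|\mathsf Z_l\|>\lambda_l$, and Lemma 1 gives $\liminf\|Z_l\|\ge\|\mathsf Z_l\|$. Thus
$$\|Z-\hat Z\|_F\ge\|\mathsf Z_l\|-\lambda_l-o(1).$$
With (17), this proves the first assertion.

Suppose $k$ is the only nonzero module, and put $G=\sum_{m\ne k}\hat S^{(m)}$. Then $X-O^{(k)}$ and $\hat Z$ are the Euclidean projections of $X$ and $X-G$ onto the convex set $\{D:\|D_k\|\le\lambda_k\}$. Projection is nonexpansive, so
$$\|G\|_F\ge\|\mathsf Z_l\|-\lambda_l-o(1).\tag{19}$$
∎

### B.3 Proof of Theorem 2

*Part 1.* In the notation of Lemma 3, the inequality $\Phi_k\ge0$ says
$$\mathcal B^2\le(p\mathcal N_0+q|\hat\xi|^2)(q\mathcal N_0'+p|\hat\eta|^2).\tag{20}$$
Fix $l\subsetneq k$, and put $\alpha_1=\max(\bar\alpha,s^2/p^2)$ and $\beta_1=\max(\bar\beta,t^2/q^2)$. If $\bar\alpha>s^2/p^2$, then $s<p$, and (6) for the strip $A_l\times B_k$ gives
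$$(s/\bar\alpha+q)(q+s)>\lambda^2.\tag{21}$$
This implies $s/\bar\alpha>p$. Hence $s/\alpha_1\ge p$ in all cases, and
$$\Phi'\ge\frac s{\alpha_1}\mathcal N_0+t|\hat\xi|^2\ge\frac{s/\alpha_1+t}{\lambda}\big(p\mathcal N_0+q|\hat\xi|^2\big).$$
The difference in the second inequality is $(sq/\alpha_1-tp)(\mathcal N_0-|\hat\xi|^2)/\lambda\ge0$. The symmetric bound holds for $\Phi''$. By (20), it remains to show that
$$(s/\alpha_1+t)(t/\beta_1+s)>\lambda^2 .$$

If $\alpha_1=\bar\alpha$ and $\beta_1=\bar\beta$, this is (6). If $\alpha_1=s^2/p^2$ and $\beta_1=t^2/q^2$, it is (7). If $\alpha_1=\bar\alpha>s^2/p^2$ and $\beta_1=t^2/q^2$, the left side equals
$$s^2/\bar\alpha+q^2+s\{q^2/(\bar\alpha t)+t\}.$$
This is nonincreasing in $t\in(0,q]$, and its value at $t=q$ exceeds $\lambda^2$ by (21). The remaining case is symmetric. Thus $\Phi_l$ is positive definite, which by the formula for its minimum means that $\rho_{kl}<1$.

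*Part 2.* As $\theta\to\infty$, each of $a,b,\sigma$ is $\theta+O(\theta^{-1})$, and $\Delta=\theta^4+O(\theta^2)$. Thus $\gamma\theta^2=1-\lambda/\theta+O(\theta^{-2})$, so $\kappa_0\to\lambda$ and $\kappa_1,\kappa_2\to1$. If $R_k=1$, or if one of $\alpha,\beta$ is the identity, then (5) gives
$$\rho_{kl}^2\to\frac{\bar\alpha\bar\beta\lambda^2}{(s+t\bar\alpha)(t+s\bar\beta)}>1 .$$
∎

### B.4 Proof of Proposition 1

The strip has $s^2/p^2=1-f$ and $\alpha>1-f+f^2/4$. Since $\lambda^2-q(s+q)\ge p\lambda$,
$$\alpha^*-\frac{s^2}{p^2}=\frac{sq(p-s)^2}{p^2\{\lambda^2-q(s+q)\}}\le\frac q\lambda\cdot\frac{sp}{(p+s)^2}\,f^2\le\frac{f^2}4 .$$
Hence $\alpha>\alpha^*$. ∎

### B.5 Proof of Theorem 3

*Part 1.* The forest and its vectors $u,v$ do not depend on $\theta$. By (14),
$$\hat u=u+P_kLv/\theta+O(\theta^{-2}),\qquad \hat v=v+Q_kL'u/\theta+O(\theta^{-2}).$$
As $\theta\to\infty$, the operator $\mathsf Z$ therefore converges in norm to
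$$\mathsf Z^\infty=\mathsf E+\lambda uv^T-(P_kLv)v^T-u(Q_kL'u)^T .$$
Put $\omega=\langle P_lLv,\tilde x\rangle$ and $\omega'=\langle Q_lL'u,\tilde y\rangle$. Then
$$\mathcal Q_l^{\mathsf Z^\infty}=s|\tilde x|^2+t|\tilde y|^2-2\lambda\xi\eta+2(\omega+s\eta)\eta+2(\omega'+t\xi)\xi .$$
Choose $\tilde x,\tilde y$ of least norm with given $\xi,\eta$ and with $\omega=-s\eta$, $\omega'=-t\xi$. The value is
$$(s/\alpha+t)\xi^2+(t/\beta+s)\eta^2-2\lambda\xi\eta,$$
which can be negative when (6) is strictly reversed. By the dense range in (11), $\|\mathsf Z_l^\infty\|>\lambda_l$. Now (19) gives a lower bound that is uniform in large $\theta$.

*Part 2.* Below, constants do not depend on $\theta$. Let the columns of $\bar U$ ($M\times I$) and $\bar V$ ($N\times J$) be the vectors assigned to the roots. Their spans contain $u$ and $v$, with $u=\bar Ug+o(1)$ and $v=\bar Vh+o(1)$. Let $P^\perp,Q^\perp$ project onto their orthogonal complements. These projections commute with the block projections.

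Take $Y$ attaining (9). Then $\|Y_l\|<\lambda_l$ for all $l\ne k$, since $Y_l=Y_{l\cap k}$. Put $Z^*=\bar UY\bar V^T+P^\perp EQ^\perp$. Then $\|E-Z^*\|_F\le C$ and $\langle Z^*,S^{(k)}\rangle=\lambda\theta+o(1)$. Let $W=\sum_l\hat S^{(l)}-S^{(k)}$. Comparing (2) at $\hat S$ and at the truth gives
$$\frac14\|W\|_F^2+\sum_l\big\{\lambda_l\|\hat S^{(l)}\|_*-\langle Z^*,\hat S^{(l)}\rangle\big\}\le C.\tag{22}$$

For unit vectors $x,y$ supported on $l$,
$$\lambda_l-x^TZ^*y\ge\lambda_l|P^\perp x||Q^\perp y|-x^TP^\perp EQ^\perp y+\tfrac12(\lambda_l-\|Y_l\|)\big(|\bar U^Tx|^2+|\bar V^Ty|^2\big).$$
Write the singular value decomposition as $\hat S^{(l)}=\sum_r\pi_rx_ry_r^T$. Define
$$D^{(l)}=P^\perp\hat S^{(l)}Q^\perp,\qquad m_l=\sum_r\pi_r\big(|\bar U^Tx_r|^2+|\bar V^Ty_r|^2\big),\qquad \delta^2=\sum_l\|D^{(l)}\|_F^2 .$$
Sum the preceding inequality with weights $\pi_r$, and use (22) and (F1). With $e_l$ now defined from $E$, we obtain
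$$\|W\|_F^2+\sum_le_l(D^{(l)})+\sum_{l\ne k}m_l\le C+o(1)\delta .$$
Also $\sum_lD^{(l)}=P^\perp WQ^\perp$. By Lemma 2, Lemma 4 applies to $E$ with a deterministic $\varepsilon$. Taking $F^{(l)}=0$ gives $\delta^2\le C(1+\delta)(1+o(1)\delta)$. Hence $\delta\le C$, and $m_l\le C$ for $l\ne k$. Finally,
$$\|\hat S^{(l)}-D^{(l)}\|_F^2\le\|\hat S^{(l)}\|\,m_l ,$$
which bounds $\|\hat S^{(l)}\|_F$ for $l\ne k$.

*Part 3.* By (18) and (F1), for large $n$,
$$\|\hat S^{(k)}-\theta uv^T\|\le\chi:=2\lambda+1+\Gamma .$$
Suppose $\hat S^{(k)}\ne0$, and let $\pi xy^T$ be its leading singular component. Then $\|\pi xy^T-\theta uv^T\|\le2\chi$ and $|\pi-\theta|\le\chi$. Thus $\|xy^T-uv^T\|_*\le6\chi/\theta$. Equation (18) gives $x^T\hat Zy=\lambda$, so
$$u^T\hat Zv\ge\lambda(1-6\chi/\theta).$$
If $\hat S^{(k)}=0$, then $\chi\ge\theta$ and this bound holds trivially.

The matrix $Y=\bar U^T\hat Z_k\bar V$ is supported on $k$ and satisfies $\|Y_l\|\le\lambda_l$ for all $l\subseteq k$. Since $\tau>1$, compactness gives a $c_0>0$ such that every such matrix has $g^TYh\le\lambda(1-c_0)$. As $g^TYh=u^T\hat Zv+o(1)$, we obtain $\chi\ge c_0\theta/6-o(1)$. Hence $\Gamma\ge c\theta$ for large $\theta$. ∎
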